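\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\Fn}{\mathbb{F}^{\le n}}
\newcommand{\BI}{\mathsf{BI}_d}
\newcommand{\BM}{\mathsf{BM}_d}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\LC}{\mathrm{L}}
\newcommand{\FC}{\mathrm{F}}
\newcommand{\vQ}{\bm{Q}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\vf}{\bm{f}}
\newcommand{\ind}[1]{1_{\{#1\}}}

\title{The worst block-augmented truncation of a continuous-time block-monotone Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

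\begin{document}
\maketitle

\begin{abstract}
This paper asks how inaccurate a block-augmented truncation of an ergodic continuous-time block-monotone Markov chain can be. The error is measured by stationary expectations of block-increasing functions. The first-column-block-augmented (FC) truncation has been stated to be the worst one. We show that this is false, already for block size one. We then prove that the error of any block-augmented truncation is at most twice the largest error among the mixed truncations, which use the first column block in some phases and the last column block in the others. For every block size and every truncation level $n\ge2$, the factor $2$ is best possible, and the bound fails if any mixed truncation other than the pure last-column one is left out. For block size one, the FC truncation is therefore the worst up to the factor $2$, and for a fixed chain it is the worst up to a factor tending to one as $n\to\infty$. For block size two, no finite factor works, even for a fixed chain and a fixed tail probability. For any block size, the FC truncation is exactly the worst for the mean level, provided that this mean is finite and $n$ is large enough.
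\end{abstract}

\section{Introduction}

This paper studies finite approximations of a continuous-time Markov chain whose states consist of a level and one of $d$ phases. To form such an approximation, one keeps the levels $0,1,\dots,n$ and redirects every transition that would leave them. We call such a transition an \emph{overflow}. If each overflow keeps its destination phase, the result is a \emph{block-augmented truncation} \cite{LiZhao,Masu17}. Two choices stand out. The \emph{last-column-block-augmented (LC) truncation} sends every overflow to level $n$, and the \emph{first-column-block-augmented (FC) truncation} sends it to level $0$. In a queue, the former rejects the excess customers and the latter empties the system.

The best truncation is well understood. Gibson and Seneta \cite{GS} showed that, for a monotone chain, the LC truncation is closest to the original chain in the stochastic order. Li and Zhao \cite{LiZhao} extended this to discrete-time block-monotone Markov chains (BMMCs), and Masuyama \cite{Masu17} to continuous time. Error bounds for the LC truncation are given in \cite{Twee,Masu15,Masu17,Masu17b}. In total variation, the best augmentation is the censored chain \cite{ZhaoLiu}; see \cite{BuZhao} for a recent account.

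Less is known about the other truncations. For monotone chains and BMMCs they all converge as $n\to\infty$ \cite{GS,Masu17,IGL}, and Courtois and Semal \cite{CS} described the set of stationary vectors that arbitrary augmentations can produce. As for the worst truncation, Theorem~4.1(a) of \cite{Masu17} states that
\begin{equation}\label{claim}
\vpi_{\FC}\prec_d\vpi_*\prec_d\vpi_{\LC}\prec_d\vpi .
\end{equation}
Here $\vpi$, $\vpi_{\FC}$, $\vpi_{\LC}$ and $\vpi_*$ are the stationary vectors of an ergodic BMMC, its FC truncation, its LC truncation and an arbitrary block-augmented truncation, and $\prec_d$ is the block-wise stochastic order.

The first relation in (\ref{claim}) is false. Its proof passes from an inequality between two generators to an inequality between their exponentials. That step requires one of the two generators to be block-monotone, and neither need be. A path sent to level $0$ may narrowly escape the next overflow and then stay high, whereas a path sent to a higher level overflows again and is sent down again. The other two relations in (\ref{claim}), as well as the convergence theorem and the error bounds of \cite{Masu17}, do not depend on the first relation.

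It is thus natural to ask how much worse than the FC truncation another truncation can be, and what should take the place of the FC truncation in (\ref{claim}). To our knowledge, this has not been studied. For $A\subseteq\{1,\dots,d\}$, let $\vpi_A$ belong to the \emph{mixed truncation} that sends an overflow to level $0$ if its destination phase is in $A$, and to level $n$ otherwise. Our main result (Theorem~\ref{thm-main}) implies that every ergodic BMMC satisfies
\begin{equation}\label{intro-main}
\vpi\vf-\vpi_*\vf\le2\max_A\,(\vpi\vf-\vpi_A\vf)
\end{equation}
for all integrable block-increasing $\vf$. No drift condition or bound on the rates is needed. For every $d$ and every $n\ge2$, the factor $2$ is optimal and each nonempty set $A$ is indispensable (Theorem~\ref{thm-sharp}). The proof encloses an arbitrary truncated path between two companion paths, which re-enter only at levels $0$ and $n$ and take turns in staying below it.

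We also determine what survives of the extremality of the FC truncation. For $d=1$, we prove a sharp inequality between the relative errors of tail probabilities, and show that the FC truncation of a fixed chain is asymptotically the worst, uniformly over nondecreasing functions (Theorem~\ref{thm-scalar}). For general $d$, it is exactly the worst for large $n$ if $\vf$ is integrable and block-increasing, is unbounded in every phase, and increases strictly from level $0$ to level $1$ (Theorem~\ref{thm-large}). On the other hand, there is a chain with $d=2$ and a fixed tail probability for which another truncation has $(n+2)/2$ times the error of the FC truncation, for all $n\ge2$ (Proposition~\ref{prop-fixed}).

The remainder of the paper has five sections. Section~\ref{sec-def} fixes notation, and Section~\ref{sec-trunc} collects elementary facts on truncations. Section~\ref{sec-main} proves (\ref{intro-main}) and its optimality. Section~\ref{sec-FC} treats the FC truncation. Section~\ref{sec-app} examines a queue with batch Markovian arrivals.

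\section{Basic definitions and notation}\label{sec-def}

Let $\bbD=\{1,\dots,d\}$, $\bbF=\{0,1,\dots\}\times\bbD$ and $\Fn=\{0,\dots,n\}\times\bbD$. Let $\vQ=(q(k,i;\ell,j))$ be a stable and conservative generator on $\bbF$. We call $\vQ$ \emph{regular} if it is non-explosive, and \emph{ergodic} if it is regular, irreducible and positive recurrent. The transition function of a regular $\vQ$ is denoted by $\bm P^{(t)}$. The vector of ones is denoted by $\bm e$. When $d=1$, we omit the phase.

\begin{defn}[\cite{LiZhao,Masu17}]
We write $\vQ\in\BM$, and call $\vQ$ block-monotone, if
\begin{equation}\label{BM}
\sum_{m\ge\ell}q(k-1,i;m,j)\le\sum_{m\ge\ell}q(k,i;m,j),\qquad k\ge1,\ (\ell,j)\ne(k,i).
\end{equation}
We write $\vf\in\BI$, and call $\vf$ block-increasing, if $f(k,i)$ is nondecreasing in $k$ for each $i$. For row vectors, $\bm\mu\prec_d\bm\eta$ means that $\sum_{k\ge\ell}\mu(k,i)\le\sum_{k\ge\ell}\eta(k,i)$ for all $(\ell,i)$.
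\end{defn}

For probability vectors, $\bm\mu\prec_d\bm\eta$ holds if and only if $\bm\mu\vf\le\bm\eta\vf$ for all $\vf\in\BI$ that are integrable under both vectors.

\begin{prop}[{\cite[Lemmas 3.1 and 3.2]{Masu17}}]\label{prop-basic}
If $\vQ\in\BM$ is regular, then
(a) $\xi(i,j):=\sum_\ell q(k,i;\ell,j)$ does not depend on $k$; and
(b) $\bm P^{(t)}\vf\in\BI$ for all $t\ge0$ and all bounded $\vf\in\BI$.
\end{prop}

\begin{rem}\label{rem-maps}
Suppose that for each phase $i$ we are given countably many triples $(\lambda,\phi,j)$, where the rates $\lambda$ are summable and each $\phi$ is a nondecreasing map of the levels. Let the chain jump from $(k,i)$ to $(\phi(k),j)$ at rate $\lambda$. Its generator is then bounded and satisfies (\ref{BM}).
\end{rem}

The following is assumed throughout.

\begin{assumpt}
$\vQ\in\BM$ is ergodic, with stationary vector $\vpi$.
\end{assumpt}

\section{Block-augmented truncations}\label{sec-trunc}

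In this section we describe truncations by their re-entry rules, and then construct all of them on one probability space. We fix $n\ge1$ and suppress it in the notation.

\subsection{Re-entry rules}

Let $\vQ^{\le n}$ be the restriction of $\vQ$ to $\Fn$. For $(k,i)\in\Fn$, the rate of overflow into phase $j$ is
\[
c(k,i;j)=\sum_{\ell>n}q(k,i;\ell,j).
\]

\begin{defn}
A \emph{re-entry rule} is a family of probability distributions $\rho_*(\,\cdot\mid k,i,j)$ on $\{0,\dots,n\}$. The associated block-augmented truncation is the generator $\vQ_*$ on $\Fn$ given by
\[
q_*(k,i;\ell,j)=q(k,i;\ell,j)+c(k,i;j)\rho_*(\ell\mid k,i,j).
\]
For $\bm p\in[0,1]^d$, the truncation $\vQ_{[\bm p]}$ sends an overflow into phase $j$ to level $0$ with probability $p_j$, and to level $n$ otherwise. The \emph{mixed truncation} $\vQ_A$, $A\subseteq\bbD$, is the case $p_j=\ind{j\in A}$. We put $\vQ_{\LC}=\vQ_\emptyset$ and $\vQ_{\FC}=\vQ_{\bbD}$.
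\end{defn}

These are the restrictions to $\Fn$ of the truncations in \cite[Definition 4.1]{Masu17}. The states above level $n$ that are retained there carry no stationary mass.

\begin{lem}\label{lem-unique}
Under any $\vQ_*$, each state $(0,j)$ can be reached from every state. Hence $\vQ_*$ has a unique stationary vector $\vpi_*$.
\end{lem}

\begin{proof}
Take a path of $\vQ$ that ends at $(0,j)$. We show that $\vQ_*$ can follow it, in the same phases and at levels that are no higher. Suppose that the path moves from $(k,i)$ to $(\ell,i')$, and that $\vQ_*$ has reached $(k',i)$ with $k'\le k$. If $i'=i$ and $k'\le\ell$, no move is needed. Otherwise, (\ref{BM}) and Proposition~\ref{prop-basic}(a) give
\[
\sum_{m\le\ell}q(k',i;m,i')\ge\sum_{m\le\ell}q(k,i;m,i')>0,
\]
where neither sum contains a diagonal entry. Thus $\vQ$ can move from $(k',i)$ to some $(m,i')$ with $m\le\ell$. If this move is an overflow, re-entry only lowers the level.
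\end{proof}

We extend $\vpi_*$ by zeros to $\bbF$, and use the same subscripts for stationary vectors as for generators. Define the stationary re-entry rates and overflow rates by
\[
\gamma_*(\ell,j)=\sum_{(k,i)\in\Fn}\pi_*(k,i)c(k,i;j)\rho_*(\ell\mid k,i,j),\qquad
R_*(j)=\sum_{\ell=0}^n\gamma_*(\ell,j).
\]

The next lemma is a phase-wise form of the convexity property in \cite{CS}. It is also familiar from Markov decision theory \cite{Derman}.

\begin{lem}\label{lem-convex}
(a) Let $\bm\nu$ be a probability vector on $\Fn$, and let $\bm\gamma\ge\bm0$ satisfy
\[
\bm\nu\vQ^{\le n}+\bm\gamma=\bm0,\qquad
\sum_\ell\gamma(\ell,j)=\sum_{(k,i)}\nu(k,i)c(k,i;j),\quad j\in\bbD.
\]
Then $\bm\nu$ is the stationary vector of the truncation in which overflows into phase $j$ re-enter according to a distribution $\rho_j$ proportional to $\gamma(\cdot,j)$. If $\gamma(\cdot,j)=0$, then $\rho_j$ is arbitrary.

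(b) The stationary vector of such a truncation is a convex combination of the stationary vectors of the truncations that send every overflow into phase $j$ to a single level $k_j$ with $\rho_j(k_j)>0$.
\end{lem}

\begin{proof}
Statement (a) is the balance equation. For (b), let $\vQ_\rho$ be the generator and fix $j$. For $\ell$ in the support of $\rho_j$, replace $\rho_j$ by the point mass $\bm1_\ell$. Let $\bm\nu_\ell$ be the resulting stationary vector and $R_\ell$ its overflow rate into phase $j$. Then $\bm\nu_\ell\vQ_\rho$ equals $R_\ell(\rho_j-\bm1_\ell)$ in phase $j$ and vanishes in the other phases. If some $R_\ell=0$, then $\bm\nu_\ell$ is stationary for $\vQ_\rho$. Otherwise, a multiple of $\sum_\ell\rho_j(\ell)\bm\nu_\ell/R_\ell$ is stationary. Repeating this for each $j$ and using uniqueness proves (b).
\end{proof}

In particular, $\vpi_{[\bm p]}$ is a convex combination of the vectors $\vpi_A$.

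\subsection{Pathwise construction}

We use the standard quantile coupling (see, e.g., \cite{MS,Masu15}). Choose $\theta>2\max_{(k,i)\in\Fn}|q(k,i;k,i)|$. For $(k,i)\in\Fn$, put
\[
\bar p(k,i;\ell,j)=
\begin{cases}
\ind{(k,i)=(\ell,j)}+q(k,i;\ell,j)/\theta,&\ell\le n,\\
c(k,i;j)/\theta,&\ell=n+1.
\end{cases}
\]
The sum over $\ell$ is $\psi(i,j):=\ind{i=j}+\xi(i,j)/\theta$. The tail sums $\sum_{m\ge\ell}\bar p(k,i;m,j)$ are nondecreasing in $k$. This follows from (\ref{BM}), except for the index excluded there, for which
\[
\sum_{m\ge k}\bar p(k-1,i;m,i)<1/2<\bar p(k,i;k,i).
\]

Let $\{J_t;t=0,1,\dots\}$ be a Markov chain with transition probabilities $\psi(i,j)$. Let $U_1,U_2,\dots$ be independent uniform variables, independent of $\{J_t\}$. Define $G_t(k)$ as the $U_t$-quantile of the distribution $\bar p(k,J_{t-1};\,\cdot\,,J_t)/\psi(J_{t-1},J_t)$. Then
\[
G_t:\{0,\dots,n\}\to\{0,\dots,n+1\}\quad\text{is nondecreasing.}
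\]

A \emph{path} is a sequence $\{X_t\}$ in $\{0,\dots,n\}$ such that $X_t=G_t(X_{t-1})$ whenever $G_t(X_{t-1})\le n$. If $G_t(X_{t-1})=n+1$, the path overflows into phase $J_t$ at time $t$. If it then re-enters according to $\rho_*(\,\cdot\mid X_{t-1},J_{t-1},J_t)$, the pair $(X_t,J_t)$ is a Markov chain with transition matrix $\bm I+\vQ_*/\theta$.

The LC path $L_t=\min\{G_t(L_{t-1}),n\}$ remains at or above every path that starts at or below it. Hence $\vpi_*\prec_d\vpi_{\LC}$. We also have $\vpi_{\LC}\prec_d\vpi$ \cite[Lemma 3.5(b)]{Masu17}. For $\vf\in\BI$, define the \emph{excess error}
\[
\delta_*(\vf)=\vpi_{\LC}\vf-\vpi_*\vf\ge0 .
\]
If $\vpi|\vf|<\infty$, the full error $\vpi\vf-\vpi_*\vf$ is the sum of $\delta_*(\vf)$ and the nonnegative error of the LC truncation. A bound $\delta_*\le C\delta_A$ with $C\ge1$ therefore carries over to the full errors.

The next lemma combines the classical perturbation identity \cite{Schw} with the monotonicity of solutions of Poisson's equation (cf.\ \cite{GI}).

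\begin{lem}\label{lem-poisson}
For $\vf\in\BI$, there is a block-increasing $\bm u$ on $\Fn$ such that $\vQ_{\LC}\bm u=(\vpi_{\LC}\vf)\bm e-\vf$. For every truncation,
\begin{equation}\label{formula}
\delta_*(\vf)=\sum_{(\ell,j)\in\Fn}\gamma_*(\ell,j)\{u(n,j)-u(\ell,j)\}.
\end{equation}
\end{lem}

\begin{proof}
The matrix $\bm P_{\LC}=\bm I+\vQ_{\LC}/\theta$ has one closed class and a positive diagonal. By the pathwise construction, it preserves block-increasing vectors. We may thus take $\bm u=\theta^{-1}\sum_{t\ge0}\{\bm P_{\LC}^t\vf-(\vpi_{\LC}\vf)\bm e\}$. Then $\delta_*(\vf)=\vpi_*\vQ_{\LC}\bm u=\vpi_*(\vQ_{\LC}-\vQ_*)\bm u$, which is (\ref{formula}).
\end{proof}

\section{Error bounds by mixed truncations}\label{sec-main}

We now show that the two extreme re-entry levels suffice to produce half of the worst error.

\begin{thm}\label{thm-main}
For every $n\ge1$ and every block-augmented truncation $\vQ_*$, there is a $\bm p\in[0,1]^d$ such that
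\begin{equation}\label{order}
\vpi_{[\bm p]}\prec_d\tfrac12(\vpi_*+\vpi_{\LC}).
\end{equation}
Consequently,
\begin{equation}\label{main}
\delta_*(\vf)\le2\max_{A\subseteq\bbD}\delta_A(\vf),\qquad\vf\in\BI,
\end{equation}
and (\ref{intro-main}) holds if in addition $\vpi|\vf|<\infty$.
\end{thm}

\begin{proof}
Let $\{X_t\}$ be a path with the rule $\rho_*$, and let $\{L_t\}$ be an LC path. We construct two companions $a_t$ and $b_t$ such that
\begin{equation}\label{sandwich}
a_t\le X_t\le b_t\le L_t .
\end{equation}
Suppose that (\ref{sandwich}) holds at time $t-1$. Put $a'=G_t(a_{t-1})$, $x'=G_t(X_{t-1})$ and $b'=G_t(b_{t-1})$, so that $a'\le x'\le b'$. After $X_t$ has been determined, set
\[
(a_t,b_t)=
\begin{cases}
(a',\min\{b',n\}),&x'\le n,\\
(0,n),&a'=n+1,\\
(a',n),&x'=n+1,\ a'\le X_t,\\
(0,a'),&x'=n+1,\ X_t<a'\le n.
\end{cases}
\]
In the first case $X_t=x'$. In the other three, $b'=n+1$ and $L_t=n$. Thus (\ref{sandwich}) holds at time $t$.

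In every case, the unordered pair $\{a_t,b_t\}$ is obtained from $\{a',b'\}$ by replacing each value $n+1$ by $0$ or by $n$. In the last case the companions exchange roles. The lower one has overtaken $X_t$, but the upper one overflows at that very moment and takes its place at level $0$.

The process $(a_t,X_t,b_t,L_t,J_t)$ is a finite Markov chain on the states satisfying (\ref{sandwich}). Start it in a stationary distribution. By Lemma~\ref{lem-unique}, $(X_t,J_t)$ has law $\vpi_*$ and $(L_t,J_t)$ has law $\vpi_{\LC}$. Let $\bm\nu$ be the average of the laws of $(a_t,J_t)$ and $(b_t,J_t)$. Let $2\gamma(\ell,j)/\theta$ be the expected number of companions that overflow in one step and re-enter at $(\ell,j)$. Counting the companions in each state before and after a step gives
\[
2\bm\nu=2\bm\nu(\bm I+\vQ^{\le n}/\theta)+2\bm\gamma/\theta,\qquad
\sum_\ell\gamma(\ell,j)=\sum_{(k,i)}\nu(k,i)c(k,i;j).
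\]
Since $\bm\gamma$ is supported on levels $0$ and $n$, Lemma~\ref{lem-convex}(a) shows that $\bm\nu=\vpi_{[\bm p]}$ for some $\bm p$.

For $\vf\in\BI$, (\ref{sandwich}) yields
\[
f(a_t,J_t)+f(b_t,J_t)\le f(X_t,J_t)+f(L_t,J_t).
\]
Taking expectations proves (\ref{order}), that is, $\delta_*(\vf)\le2\delta_{[\bm p]}(\vf)$. Lemma~\ref{lem-convex}(b) now gives (\ref{main}).
\end{proof}

The following corollary is an explicit replacement for the first relation in (\ref{claim}). It involves only $d+1$ truncations, and the vector on the left, which may have negative entries, serves for all $\vQ_*$.

\begin{coro}\label{coro}
Every block-augmented truncation satisfies
\[
\vpi_{\LC}-2\sum_{j\in\bbD}(\vpi_{\LC}-\vpi_{\{j\}})\ \prec_d\ \vpi_*\ \prec_d\ \vpi_{\LC}.
\]
In particular, $2\vpi_{\FC}-\vpi_{\LC}\prec_1\vpi_*$ if $d=1$.
\end{coro}

\begin{proof}
Fix $j\in A$, and drive a path of $\vQ_A$ and a path of $\vQ_{\{j\}}$ by the same maps $G_t$. Let $t_1<t_2$ be successive overflows of the first path into phase $j$. At time $t_1$ the first path is at level $0$, so the second is at or above it. Until the second path next overflows into phase $j$, it moves as an LC path and keeps this position. It therefore overflows into phase $j$ at some time in $(t_1,t_2]$. By the ergodic theorem, $R_A(j)\le R_{\{j\}}(j)$.

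It follows from (\ref{formula}) that, for $\vf\in\BI$,
\[
\delta_A(\vf)=\sum_{j\in A}R_A(j)\{u(n,j)-u(0,j)\}\le\sum_{j\in A}\delta_{\{j\}}(\vf).
\]
Substitute this into (\ref{main}) and let $\vf$ range over the indicators of the sets $\{(k,i):k\ge\ell\}$.
\end{proof}

We next show that Theorem~\ref{thm-main} cannot be improved.

\begin{thm}\label{thm-sharp}
Let $d\ge1$, $n\ge2$ and $\emptyset\ne A\subseteq\bbD$. Put $f(k,j)=\ind{k\ge n,\,j\in A}$, and let $\vQ_*$ send every overflow to level $1$. There are bounded ergodic generators in $\BM$, indexed by $\epsilon>0$, such that for all $B\subseteq\bbD$,
\begin{equation}\label{ratio}
\lim_{\epsilon\downarrow0}\frac{\delta_B(\vf)}{\delta_*(\vf)}
=\lim_{\epsilon\downarrow0}\frac{\vpi\vf-\vpi_B\vf}{\vpi\vf-\vpi_*\vf}
=\frac{|A\cap B|}{|A|+|B|}.
\end{equation}
\end{thm}

\begin{rem}
The right-hand side of (\ref{ratio}) equals $1/2$ for $B=A$ and is smaller for every other $B$. Hence the factor $2$ in (\ref{intro-main}) and (\ref{main}) is optimal, and both bounds become false if any nonempty $A$ is removed from the maximum. Taking $|A|=1$ shows that the factor $2$ in Corollary~\ref{coro} is optimal as well. Taking $B=\bbD$ disproves the first relation in (\ref{claim}) for every $d$.
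\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
Define the nondecreasing maps
\[
\phi_1(k)=\begin{cases}n,&k=0,\\n+1,&k\ge1,\end{cases}\qquad
\phi_2(k)=\begin{cases}k,&k<n,\\n+1,&k\ge n.\end{cases}
\]
From $(k,i)$, the chain jumps to $(\phi_1(k),j)$ at rate $1$ for each $j\in A$, and to $(\phi_2(k),j)$ at rate $1$ for each $j\notin A$. It also jumps to $(\ell,i)$ at rate $\epsilon2^{-\ell}$ for each $\ell\ge0$. The generator is in $\BM$ by Remark~\ref{rem-maps}. It is irreducible, and it is positive recurrent because level $0$ is entered from all higher levels at rate at least $\epsilon$. The stationary phase is uniform.

Consider the truncations at $\epsilon=0$. Under $\vQ_*$, the level is eventually equal to $1$. Under $\vQ_B$, the level eventually stays in $\{0,n\}$, moving up at rate $|A|$ and down at rate $|B|$. Its stationary probability of being $n$ is thus $|A|/(|A|+|B|)$. The state has level $0$ and a phase in $A$ exactly when the last event started from level $n$ and selected a phase in $A\cap B$. Therefore
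\[
\vpi_*\vf=0,\qquad
\vpi_B\vf=\frac{|A|}{d}-\frac{|A\cap B|}{d}\cdot\frac{|A|}{|A|+|B|}.
\]
These stationary vectors are unique, so they are the limits of those for $\epsilon>0$. Finally, $\vpi_{\LC}\vf\le\vpi\vf\le|A|/d$ and $\vpi_{\LC}\vf\to|A|/d$. This gives (\ref{ratio}).
\end{proof}

\section{First-column-block-augmented truncations}\label{sec-FC}

In this section we examine the FC truncation itself. The symbols $\PP_x$ and $\EE_x$ refer to the original continuous-time chain $\{Z_t\}$ started at $x$. Let $\tau_y$ be its hitting time of the state $y$, and let $\sigma_k$ be the first time at which its level is at least $k$.

\subsection{Case of block size one}

Let $d=1$. Since the LC truncation overflows with probability one, $\pi_{\LC}(n)>0$. For $0\le m<n$, we may thus define the relative error of a tail probability by
\[
r_*=1-\frac{\sum_{k>m}\pi_*(k)}{\sum_{k>m}\pi_{\LC}(k)}\in[0,1].
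\]

\begin{thm}\label{thm-scalar}
Suppose that $d=1$.

(a) For all $0\le m<n$ and every truncation, $r_*\le(1+r_*)\,r_{\FC}$.

(b) There is a sequence $\varepsilon_n\to0$, depending only on $\vQ$, such that $\delta_*(\vf)\le(1+\varepsilon_n)\delta_{\FC}(\vf)$ for every truncation at level $n$ and every nondecreasing $\vf$.
\end{thm}

\begin{rem}
Statement (a) is sharp for every value of $r_*$ in $(0,1]$. In the proof of Theorem~\ref{thm-sharp}, take $d=1$ and add the jump $k\mapsto\max\{k,n\}$ at a rate $a\ge0$. For $m=n-1$ and $\epsilon\downarrow0$, we obtain $r_*\to1/(1+a)$ and $r_{\FC}\to1/(2+a)$, which give equality.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm-scalar}]
The inequality in (b) is linear in $\vf$, so it suffices in both parts to consider $f(k)=\ind{k>m}$ with $0\le m<n$. Put $h=\vpi_{\LC}\vf$ and $\sigma=\sigma_{n+1}$, and let
\[
M(k)=\EE_k\sigma,\qquad g(k)=\EE_k\int_0^{\sigma}\{h-f(Z_t)\}\,dt .
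\]
Both functions vanish above $n$. The function $M$ is nonincreasing by the pathwise construction. On $\{0,\dots,n\}$, both $g$ and $u(n)-u(\cdot)$ of Lemma~\ref{lem-poisson} solve the nonsingular system $-\vQ^{\le n}\bm g=h\bm e-\vf$. Hence $g$ is nonnegative and nonincreasing.

By the renewal-reward theorem, the truncation that sends every overflow to $k$ has relative error
\[
r_k=\frac{g(k)}{hM(k)}.
\]
In particular, $r_0=r_{\FC}$. Lemma~\ref{lem-convex} gives $r_*\le\max_kr_k$. Let $k$ attain this maximum. We may assume that $r_k>r_0$, so that $k\ge1$.

We claim that $k\le m$. The function $w=g-hr_kM$ is nonpositive and vanishes at $k$. Therefore
\[
0\ge(\vQ\bm w)(k)=f(k)-h+hr_k,
\]
which excludes $f(k)=1$.

Let $T=\EE_0\sigma_k$. Under $\PP_0$, we have $f(Z_t)=0$ for $t<\sigma_k$. The strong Markov property at $\sigma_k$ and the properties of $M$ and $g$ give
\begin{equation}\label{three}
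M(0)\le T+M(k),\qquad g(0)\ge hT,\qquad g(0)\ge g(k).
\end{equation}
It follows that $1/r_0=hM(0)/g(0)\le1+1/r_k$. Since $r\mapsto r/(1+r)$ is increasing, this proves (a).

For (b), put $s=\EE_k\min\{\sigma,\tau_0\}$ and $\alpha=\PP_k(\tau_0<\sigma)$. Then $M(k)=s+\alpha M(0)$ and $g(k)\le hs+\alpha g(0)$, so that
\[
r_kM(k)\le r_0M(k)+(1-r_0)s .
\]
By (\ref{three}), $r_0\ge T/(T+M(k))$, that is, $(1-r_0)T\le r_0M(k)$. Combining these inequalities, we obtain
\begin{equation}\label{highk}
r_k\le(1+\beta_k)r_0,\qquad\beta_k:=\frac{\EE_k\tau_0}{\EE_0\sigma_k}.
\end{equation}
In addition, (\ref{three}) gives $r_k\le r_0M(0)/M(k)$ and $M(k)\ge M(0)-T$. Hence
\begin{equation}\label{lowk}
r_k\Bigl(1-\frac{\EE_0\sigma_k}{\EE_0\sigma_{n+1}}\Bigr)\le r_0 .
\end{equation}

We now show that $\beta_k\to0$. Making state $0$ absorbing preserves regularity and (\ref{BM}). Thus $\EE_\ell\tau_0$ is nondecreasing in $\ell$ by Proposition~\ref{prop-basic}(b). Let $C$ be the first return time to $0$, and put $\alpha_k=\PP_0(\sigma_k<C)$. The mean time spent at $0$ before $\sigma_k$ is $1/(|q(0;0)|\alpha_k)$, and $\EE_0[C;\sigma_k<C]\ge\alpha_k\EE_k\tau_0$. Therefore
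\[
\beta_k\le|q(0;0)|\,\EE_0[C;\sigma_k<C]\to0,
\]
by regularity and $\EE_0C<\infty$.

Given $\varepsilon>0$, choose $K$ such that $\beta_k\le\varepsilon$ for all $k>K$. Since $\EE_0\sigma_{n+1}\to\infty$, (\ref{highk}) for $k>K$ and (\ref{lowk}) for $k\le K$ show that $r_k\le(1+\varepsilon)r_0$ for all large $n$, uniformly in $m$.
\end{proof}

\subsection{Case of unbounded functions}

For a fixed function that grows without bound, the conclusion of (\ref{claim}) is eventually correct.

\begin{thm}\label{thm-large}
Let $d\ge1$, and let $\vf\in\BI$ satisfy $\vpi|\vf|<\infty$. Suppose that $f(1,j)>f(0,j)$ and $\lim_{k\to\infty}f(k,j)=\infty$ for every $j\in\bbD$. Then, for all sufficiently large $n$, every block-augmented truncation at level $n$ satisfies $\vpi_{\FC}\vf\le\vpi_*\vf$.
\end{thm}

\begin{proof}
Adding a constant, we may assume that $\vf\ge\bm e$. Lemma~\ref{lem-app} provides solutions $\bm u_n$ of $\vQ_{\FC}\bm u_n=(\vpi_{\FC}\vf)\bm e-\vf$ that converge pointwise to some $\bm u_\infty$. It also shows that $\vpi_{\FC}\vf\to\vpi\vf$, and that $u_\infty(k,j)>u_\infty(0,j)$ for $k\ge1$.

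Put $v_n(k,j)=u_n(k,j)-u_n(0,j)$. By Proposition~\ref{prop-basic}(a),
\[
(\vQ_{\FC}\bm v_n)(k,j)=\vpi_{\FC}\vf-f(k,j)-\sum_{i}\xi(j,i)u_n(0,i)\le b-f(k,j)
\]
for a constant $b$ independent of $n$. Choose $K$ such that $f(k,j)>b$ whenever $k>K$. At a state where $\bm v_n$ is minimal, $\vQ_{\FC}\bm v_n$ is nonnegative, so the level of that state is at most $K$. For large $n$, we have $\bm v_n\ge\bm0$ on levels $0,\dots,K$, and hence on all of $\Fn$. Consequently,
\[
\vpi_*\vf-\vpi_{\FC}\vf=\vpi_*(\vQ_*-\vQ_{\FC})\bm u_n=\sum_{(\ell,j)}\gamma_*(\ell,j)v_n(\ell,j)\ge0.\qedhere
\]
\end{proof}

\subsection{A fixed chain with block size two}

The following example shows that Theorem~\ref{thm-scalar} has no analogue for $d=2$, and that the growth condition in Theorem~\ref{thm-large} cannot be dropped. It also shows that the factor $2$ of Theorem~\ref{thm-main} can be approached by a single chain as $n\to\infty$.

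\begin{prop}\label{prop-fixed}
There is a bounded ergodic $\vQ\in\mathsf{BM}_2$ with the following properties for all $n\ge2$.

(a) For $f(k,j)=\ind{k\ge1,\,j=2}$, we have $\vpi\vf-\vpi_{\{2\}}\vf=\frac{n+2}{2}(\vpi\vf-\vpi_{\FC}\vf)>0$.

(b) For $f(k,j)=\ind{k\ge1}$, we have $\vpi_{\{2\}}\vf<\vpi_{\FC}\vf$.

(c) For some $\vf\in\mathsf{BI}_2$ and some $\vQ_*$, both depending on $n$, we have $\delta_*(\vf)=\frac{2n+2}{n+2}\max_A\delta_A(\vf)>0$.
\end{prop}

\begin{proof}
Let $\kappa(\ell)=1/\{(\ell+1)(\ell+2)\}$, so that $\sum_{m\ge\ell}\kappa(m)=1/(\ell+1)$. From $(k,1)$, the chain jumps to $(\ell,1)$ at rate $\kappa(\ell)$ for each $\ell\ge0$, to $(k+2,2)$ at rate $1$, and to each of $(0,2)$ and $(1,2)$ at rate $1/2$. From $(k,2)$, it jumps to $(0,1)$ at rate $1/2$. The chain is irreducible, and it regenerates at $(0,1)$ after each cycle of phases. By Remark~\ref{rem-maps}, $\vQ\in\mathsf{BM}_2$.

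The two phases have probabilities $1/5$ and $4/5$. In phase $1$, the level is $0$ with conditional probability $2/3$, and is otherwise the outcome of the last $\kappa$-jump. In phase $2$, the level does not move, and half of the entries into this phase use the map $k\mapsto k+2$.

Consider the truncation that sends every overflow into phase $j$ to level $k_j$. An overflow into phase $2$ occurs only from levels $n-1$ and $n$, and $\kappa(n-1)+\kappa(n)=2/\{n(n+2)\}$. For
\[
f_1=\ind{k\ge n,\,j=1},\qquad f_1'=\ind{k\ge1,\,j=1},\qquad f_2=\ind{k\ge1,\,j=2},
\]
the errors $\vpi\vf-\vpi_*\vf$ are therefore, in this order,
\[
\frac{\ind{k_1<n}}{15(n+2)},\qquad
\frac{\ind{k_1=0}}{15(n+2)},\qquad
\frac{2\cdot\ind{k_2=0}}{15}\left\{\frac{2}{n(n+2)}+\frac{\ind{k_1\ge n-1}}{n+2}\right\}.
\]
They all vanish for the LC truncation. The truncations $\vQ_{\FC}$ and $\vQ_{\{2\}}$ have $(k_1,k_2)=(0,0)$ and $(n,0)$, respectively.

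The last formula gives (a). For $f_1'+f_2$, the error of $\vQ_{\{2\}}$ exceeds that of $\vQ_{\FC}$ by $1/\{15(n+2)\}$, which gives (b). For $2f_1+f_2$, the largest error of a mixed truncation is $2/(15n)$, whereas $(k_1,k_2)=(n-1,0)$ has error $\frac2{15}\{\frac1n+\frac1{n+2}\}$. This gives (c).
\end{proof}

\section{Applications}\label{sec-applications}\label{sec-app}

We consider the queue of \cite[Section 6]{Masu17}, without disasters. Customers arrive according to a batch Markovian arrival process (BMAP), and one customer departs at rate $\mu(k)$ when $k\ge1$ are present. The generator of the queue length and the arrival phase is block-monotone. Suppose that it is ergodic. Corollary~\ref{coro} then encloses the tail probabilities of every truncation. If the mean queue length is finite, Theorem~\ref{thm-large} shows that the FC truncation underestimates it the most for all large $n$.

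At a given $n$, the situation can be quite different. Consider a BMAP with two phases. It moves from phase $1$ to phase $2$ at rate $a$ with a batch of $n$ customers, and from phase $2$ to phase $1$ at rate $1$ with a batch of $n+1$ customers. Its arrival rate is $\lambda=(2n+1)a/(1+a)<2n+1$. The queue is ergodic if $\mu(k)$ is positive for all $k\ge1$ and equals a constant greater than $\lambda$ for large $k$.

\subsection{Case of a constant departure rate}

Let $n=1$, $a=9$ and $\mu(k)=3$, so that $\lambda=2.7$ and the phases have probabilities $1/10$ and $9/10$. Every entry into phase $1$ is an overflow.

Under $\vQ_{\FC}$, phase $1$ is spent at level $0$ and phase $2$ starts at level $1$. The probability that the system is busy is $\frac9{10}\cdot\frac14=\frac{36}{160}$.

Under $\vQ_{\{2\}}$, phase $1$ starts at level $1$, and phase $2$ starts at level $1$ only if a departure has occurred in phase $1$. The probability that the system is busy is $\frac1{10}\cdot\frac34+\frac9{10}\cdot\frac14\cdot\frac14=\frac{21}{160}$. Thus the first relation in (\ref{claim}) fails for an ordinary BMAP/M/1 queue.

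\subsection{Case of level-dependent departure rates}

In the next example the FC truncation is almost exact, while a mixed truncation is almost as wrong as possible. We write $\|\cdot\|$ for the $\ell^1$ norm.

\begin{prop}
Fix $n\ge1$ and $0<\epsilon<1/(2n+1)$. Let $a=1/\epsilon$, $\mu(k)=\epsilon$ for $1\le k\le n$, and $\mu(k)=1/\epsilon$ for $k>n$. Then, as $\epsilon\downarrow0$,
\[
\|\vpi_{\FC}-\vpi\|\to0,\qquad\|\vpi_{\{2\}}-\vpi\|\to2 .
\]
\end{prop}

\begin{proof}
Phase $2$ has probability $1/(1+\epsilon)$. Under $\vQ_{\FC}$, it always starts at level $n$, so $\pi_{\FC}(n,2)=(1+\epsilon)^{-2}\to1$. Since $\vpi_{\FC}\prec_d\vpi$, we have $\sum_{k\ge n}\pi(k,2)\to1$. The long-run departure rate cannot exceed $\lambda$, so $\vpi$ gives mass at most $\lambda\epsilon$ to the levels above $n$. Hence $\pi(n,2)\to1$.

Under $\vQ_{\{2\}}$, phase $1$ starts at level $n$. It ends before any departure with probability $1/(1+\epsilon^2)$. In that event the next batch overflows, and the whole of phase $2$ is spent at level $0$. Thus $\pi_{\{2\}}(0,2)\to1$.
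\end{proof}

\appendix
\section{A lemma on Poisson's equation}

This appendix proves the lemma used for Theorem~\ref{thm-large}. Its convergence part rests on the usual regenerative argument for first-column augmentation (cf.\ \cite{Wolf}).

\begin{lem}\label{lem-app}
Let $\vf\in\BI$ satisfy $\vf\ge\bm e$, $\vpi\vf<\infty$ and $f(1,j)>f(0,j)$ for all $j$. As $n\to\infty$, we have $\vpi_{\FC}\vf\to\vpi\vf$. Moreover, there are solutions $\bm u_n$ of $\vQ_{\FC}\bm u_n=(\vpi_{\FC}\vf)\bm e-\vf$ that converge pointwise to a vector $\bm u_\infty$ such that $u_\infty(k,j)>u_\infty(0,j)$ for all $k\ge1$ and $j\in\bbD$.
\end{lem}

\begin{proof}
Let $o=(0,1)$. For $\varphi\in\{\vf,\bm e\}$, put $w^\varphi(x)=\EE_x\int_0^{\tau_o}\varphi(Z_t)\,dt$. Ergodicity and $\vpi\varphi<\infty$ imply that $w^\varphi$ is finite and that $\sum_{y\ne o}q(o;y)w^\varphi(y)<\infty$. Define $w_n^\varphi$ in the same way for $\vQ_{\FC}$. It is finite by Lemma~\ref{lem-unique}.

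The FC chain agrees with $\{Z_t\}$ before $\sigma_{n+1}$ and is then sent to level $0$. With $C_n=\max_jw_n^\varphi(0,j)$, we therefore have
\[
0\le w_n^\varphi(x)-\EE_x\int_0^{\min\{\tau_o,\sigma_{n+1}\}}\varphi(Z_t)\,dt\le C_n\PP_x(\sigma_{n+1}<\tau_o).
\]
The last probability tends to $0$. Taking $x$ on level $0$ shows that $\{C_n\}$ is bounded. Hence $w_n^\varphi\to w^\varphi$ pointwise, and $w_n^\varphi\le w^\varphi+\sup_nC_n$. The cycle formula
\[
\vpi_{\FC}\vf=\frac{f(o)+\sum_{y\ne o}q_{\FC}(o;y)w_n^{\vf}(y)}{1+\sum_{y\ne o}q_{\FC}(o;y)w_n^{\bm e}(y)}
\]
and dominated convergence give $\vpi_{\FC}\vf\to\vpi\vf$. Here we use that the overflow rate from $o$ tends to $0$.

Put $\bm u_n=w_n^{\vf}-(\vpi_{\FC}\vf)w_n^{\bm e}$. This vector solves the required equation at $x\ne o$ by first-step analysis, and at $o$ by the cycle formula. It converges pointwise to $\bm u_\infty=w^{\vf}-(\vpi\vf)w^{\bm e}$.

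It remains to prove the strict inequality. We have $p^{(t)}(x;y)\le\pi(y)/\pi(x)$, so $\bm P^{(t)}\vf(x)$ is bounded in $t$ and converges to $\vpi\vf$. For $\alpha>0$, let
\[
V_\alpha(x)=\int_0^\infty e^{-\alpha t}\{\bm P^{(t)}\vf(x)-\vpi\vf\}\,dt .
\]
Then $\alpha V_\alpha(o)\to0$ as $\alpha\downarrow0$. By the strong Markov property at $\tau_o$,
\[
V_\alpha(x)-V_\alpha(o)=\EE_x\int_0^{\tau_o}e^{-\alpha t}\{f(Z_t)-\vpi\vf-\alpha V_\alpha(o)\}\,dt\ \to\ u_\infty(x).
\]
Consequently,
\[
u_\infty(k,j)-u_\infty(0,j)=\lim_{\alpha\downarrow0}\int_0^\infty e^{-\alpha t}\{\bm P^{(t)}\vf(k,j)-\bm P^{(t)}\vf(0,j)\}\,dt .
\]
Let $\tilde f(k,j)=f(\min\{k,1\},j)$. Both $\tilde{\vf}$ and $\vf-\tilde{\vf}$ are nonnegative and block-increasing. By Proposition~\ref{prop-basic}(b) and monotone convergence, the difference in braces is at least $\bm P^{(t)}\tilde{\vf}(k,j)-\bm P^{(t)}\tilde{\vf}(0,j)\ge0$. For $k\ge1$, this lower bound tends to $f(1,j)-f(0,j)>0$ as $t\downarrow0$. The limit is therefore positive.
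\end{proof}

\begin{thebibliography}{99}
\bibitem{BuZhao} Q.~Bu, Y.Q.~Zhao, GTH algorithm, censored Markov chains, and $RG$-factorization in block-form, arXiv:2604.14347, 2026.

\bibitem{CS} P.-J.~Courtois, P.~Semal, Bounds for the positive eigenvectors of nonnegative matrices and for their approximations by decomposition, Journal of the ACM 31 (1984) 804--825.

\bibitem{Derman} C.~Derman, Finite State Markovian Decision Processes, Academic Press, New York, 1970.

\bibitem{GS} D.~Gibson, E.~Seneta, Monotone infinite stochastic matrices and their augmented truncations, Stochastic Processes and their Applications 24 (1987) 287--292.

\bibitem{GI} P.W.~Glynn, A.~Infanger, Solutions of Poisson's equation for stochastically monotone Markov chains, preprint, 2022.

\bibitem{IGL} A.~Infanger, P.W.~Glynn, Y.~Liu, On convergence of general truncation-augmentation schemes for approximating stationary distributions of Markov chains, arXiv:2203.15167, 2022.

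\bibitem{LiZhao} H.~Li, Y.Q.~Zhao, Stochastic block-monotonicity in the approximation of the stationary distribution of infinite Markov chains, Stochastic Models 16 (2000) 313--333.

\bibitem{Masu15} H.~Masuyama, Error bounds for augmented truncations of discrete-time block-monotone Markov chains under geometric drift conditions, Advances in Applied Probability 47 (2015) 83--105.

\bibitem{Masu17} H.~Masuyama, Continuous-time block-monotone Markov chains and their block-augmented truncations, Linear Algebra and its Applications 514 (2017) 105--150; arXiv:1511.04669.

\bibitem{Masu17b} H.~Masuyama, Error bounds for last-column-block-augmented truncations of block-structured Markov chains, Journal of the Operations Research Society of Japan 60 (2017) 271--320.

\bibitem{MS} A.~M\"uller, D.~Stoyan, Comparison Methods for Stochastic Models and Risks, John Wiley \& Sons, Chichester, 2002.

\bibitem{Schw} P.J.~Schweitzer, Perturbation theory and finite Markov chains, Journal of Applied Probability 5 (1968) 401--413.

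\bibitem{Twee} R.L.~Tweedie, Truncation approximations of invariant measures for Markov chains, Journal of Applied Probability 35 (1998) 517--536.

\bibitem{Wolf} D.~Wolf, Approximation of the invariant probability measure of an infinite stochastic matrix, Advances in Applied Probability 12 (1980) 710--726.

\bibitem{ZhaoLiu} Y.Q.~Zhao, D.~Liu, The censored Markov chain and the best augmentation, Journal of Applied Probability 33 (1996) 623--629.
\end{thebibliography}

\end{document}
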